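# Strong family-wise error control for Gaussian imaging-genetics scans from two marginal correlation matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A voxel-wise genome-wide scan tests each of $m$ genetic scores against each of $n$ imaging scores. A score may be a single feature or one side of a candidate bi-clique. Once some pairs are associated, the joint law of the null statistics depends on the unknown associations, and the usual justification of permutation thresholds fails. We show that, for jointly Gaussian data with arbitrary covariance and prespecified linear scores, a valid threshold can be computed from the two within-view sample correlation matrices. The probability of any false or wrong-sign finding is at most $\alpha$ in finite samples, provided $\log(2mn/\alpha)$ is at most a small multiple of the residual degrees of freedom. The threshold multiplies two effective numbers of tests. Up to a chosen tolerance, the unknown associations cost a dimension-free factor $(1-\rho^2)^{-1/2}$, where $\rho$ bounds the largest canonical correlation. A version that needs no bound on $\rho$ is included. The main tool is a Gaussian comparison inequality that allows the usual increment condition to fail by the square of an antisymmetric form.

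**Keywords:** bi-clique, effective number of tests, family-wise error rate, Gaussian comparison, subset pivotality, voxel-wise GWAS

## 1 Introduction

Imaging-genetics studies ask which genetic variants influence which parts of the brain. Voxel-wise genome-wide association analysis approaches this question by testing all pairs of single nucleotide polymorphisms (SNPs) and voxels (Stein et al., 2010). Wu et al. (2021) proposed to report *bi-cliques* instead, that is, sets of SNPs associated with sets of voxels. They sought a scalable analysis that accepts summary statistics and controls the family-wise error rate (FWER) of the reported bi-cliques. Their theory treats the SNP-voxel edges as independent.

The actual statistics are dependent for two reasons. First, SNPs are in linkage disequilibrium (LD) and voxels are spatially correlated. Second, true associations change the correlations among the statistics that are null. The second effect is the failure of *subset pivotality* for correlation tests (Westfall and Young, 1993; Pollard and van der Laan, 2004). Permuting subjects removes all true associations, so its exactness does not establish *strong* control, meaning control under every configuration of effects.

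Existing methods address parts of the problem. Thresholds designed to hold for all correlation matrices do not gain from LD or smoothness (Šidák, 1967; Jin et al., 2026). Random field approximations concern smooth fields under the complete null (Cao and Worsley, 1999). The bootstrap adapts to dependence, but it resamples the whole SNP-by-voxel array from individual-level data. The general bootstrap bounds of Chernozhukov et al. (2022) also require the third or fifth power of the logarithm of the number of tests to be small relative to the sample size. In practice, a genome-wide level is often divided by an eigenvalue-based effective number of traits (Li and Ji, 2005; Grasby et al., 2020), which is a heuristic.

In this article, we prove strong control for a threshold that is calibrated separately in the genetic and imaging views. Our main result, Theorem 3, concerns jointly Gaussian data and prespecified linear scores. It allows any LD, any spatial correlation and any pattern of true effects, and it controls sign errors as well. It holds in finite samples for up to exponentially many hypotheses, with a sufficiently small constant in the exponent. We know of no earlier dependence-adaptive procedure with these guarantees.

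The closest mathematical results are the comparisons of Chevet (1978) and Gordon (1985), together with the contraction principle for the Wills functional (Vitale, 1996; Mourtada, 2023). They yield the complete-null, large-sample case of our bound. Their increment condition can fail when associations are present, and Theorem 1 overcomes this failure. The idea that antisymmetric overlaps should be negligible is suggested by the asymptotic symmetry of overlap matrices in vector spin glasses (Panchenko, 2018). Our interpolations follow Chatterjee (2005) and, for non-Gaussian statistics, Nourdin et al. (2014).

## 2 Motivating Data Example

The Human Connectome Project data analyzed by Wu et al. (2021) contain 1052 participants, 10,595,779 SNPs and 117,139 voxels. The logarithm of the number of pairs is about 28. It rises to about 47 if every window of consecutive SNPs is tested, in both directions, against balls of twenty radii around every voxel. Both numbers are small relative to the sample size, while their cubes are much larger than it.

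Neighboring candidates in such a scan are almost identical, so counting them overstates the multiplicity. White matter measures are also highly heritable, so the complete null is implausible. These features motivate a guarantee that adapts to dependence, allows true effects, and requires a sample size only linear in the logarithm of the number of tests.

## 3 Methods

### 3.1 Background and notations

We observe genetic and imaging vectors $(\boldsymbol x_l,\boldsymbol y_l)$ on $L$ independent subjects. Except in Proposition 3, these vectors are jointly Gaussian with a common unknown covariance matrix, which may be singular. Their means are linear in fixed covariates, and $\nu$ denotes the residual degrees of freedom.

Let $U$ be a family of $m$ linear functions of $\boldsymbol x$, and let $V$ be a family of $n$ linear functions of $\boldsymbol y$. These *scores* are fixed in advance and have positive variances. A candidate bi-clique is a pair consisting of a weighted sum over its SNPs and a weighted sum over its voxels.

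Write $c_{uv}$ and $r_{uv}$ for the population and sample correlations of $u\in U$ and $v\in V$, adjusted for covariates. The within-view correlation matrices are $R_U,R_V$, with sample versions $\hat R_U,\hat R_V$. We test

$$H_{uv}:c_{uv}\le0\qquad\text{using}\qquad Z_{uv}=\sqrt{\nu-1}\,\psi(r_{uv}),\quad \psi(r)=\operatorname{sgn}(r)\sqrt{-\log(1-r^2)}.$$

For two-sided inference, include the negative of every genetic score in $U$. A rejection of a true $H_{uv}$ is then either a false finding or a finding with the wrong sign.

Let $\rho\in[0,1]$ be an upper bound on the largest canonical correlation between the two families. Thus $\rho^2$ bounds the fraction of variance that the genetic scores explain in any linear combination of imaging scores. The choice $\rho=1$ is always allowed. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail.

### 3.2 Effective numbers of tests

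For a correlation matrix $R$, a vector $\xi\sim N(0,R)$ and $\beta>0$, define

$$M(R,\beta)=\mathbb E\max_u\exp(\beta\xi_u-\beta^2/2).$$

This number lies between one and the number of coordinates. After duplicate coordinates are removed, a Gaussian change of measure gives

$$M(R,\beta)=\sum_u\mathbb P\big(\xi_u+\beta\ge\xi_{u'}+\beta R_{uu'}\ \text{for all }u'\big).\tag{1}$$

Each score therefore counts according to the probability that a signal of strength $\beta$ placed on it is correctly located.

More generally, the *Wills functional* of a finite family $z=(z_i)$ of Euclidean vectors is

$$\mathcal W(z)=\mathbb E\max_i\exp\big(\langle g,z_i\rangle-|z_i|^2/2\big),\qquad g\sim N(0,I).$$

If unit vectors $x_u$ have Gram matrix $R$, then $M(R,\beta)=\mathcal W(\beta x)$.

### 3.3 Comparison properties

**Lemma 1** (Mourtada, 2023). *If $|w_i-w_j|\le|z_i-z_j|$ for all $i,j$, then $\mathcal W(w)\le\mathcal W(z)$.*

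For pairs $i=(u,v)$ and $j=(u',v')$, put

$$a_{ij}=(R_U)_{uu'},\quad b_{ij}=(R_V)_{vv'},\quad c_{ij}=c_{uv'},\quad D_{ij}^2=4-2a_{ij}-2b_{ij}.$$

Here $D_{ij}^2$ is the increment variance of the sum of two independent Gaussian processes, one for each view. For fixed families, the statistics of uncorrelated pairs converge as $\nu\to\infty$ to a centered Gaussian vector with

$$\mathbb E\xi_i\xi_j=a_{ij}b_{ij}+c_{ij}c_{ji}.\tag{2}$$

Its increments satisfy

$$\mathbb E(\xi_i-\xi_j)^2=D_{ij}^2-2(1-a_{ij})(1-b_{ij})-2c_{ij}c_{ji}.\tag{3}$$

Under the complete null, (3) is at most $D_{ij}^2$, and Lemma 1 separates the two views. In general this fails. For example, take $a_{ij}=b_{ij}=\cos\vartheta$ and $c_{ij}=-c_{ji}=\rho\sin\vartheta$. The ratio of (3) to $D_{ij}^2$ tends to $1+\rho^2$ as $\vartheta\to0$. Enlarging all distances by this ratio could change the effective numbers by a factor exponential in the dimension.

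However, the excess in (3) is at most $(c_{ij}-c_{ji})^2/2$, which is the square of an antisymmetric form. The next theorem gives such an excess a dimension-free cost.

**Theorem 1.** *Let $z,w,f$ be finite families of Euclidean vectors with a common index set. Let $J$ be an antisymmetric matrix with $|Jz_i|\le1$ for all $i$, and let $0\le\tau<1$. Suppose that, for all $i,j$,*

$$|w_i-w_j|^2\le|z_i-z_j|^2+\langle Jz_i,z_j\rangle^2,$$

$$|f_i-f_j|^2\le(1-\tau)|z_i-z_j|^2+\tau|w_i-w_j|^2.$$

*Then*

$$\mathcal W(f)\le(1-\tau)^{-1/2}\,\mathcal W(z).$$

The factor cannot be replaced by anything smaller than $(1+\tau)^{1/2}$, so it is sharp to first order in $\tau$. All proofs are in the Appendix.

## 4 Estimation and Inference

### 4.1 Threshold estimation

We first bound the error rate in the large-sample limit.

**Theorem 2.** *Let $\xi$ be centered Gaussian with covariance (2), indexed by the pairs with $c_{uv}=0$. Let $\theta\ge1$ and $\theta>\rho^2$. For every $\beta>0$ and every $t$,*

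$$\mathbb P\Big(\max_i\xi_i>t\Big)\le\Big(1-\frac{\rho^2}{\theta}\Big)^{-1/2}M(R_U,\sqrt\theta\beta)\,M(R_V,\sqrt\theta\beta)\,\frac{\bar\Phi(t)}{\bar\Phi(t-\beta)}.$$

When $\rho<1$, we may take $\theta=1$. For $\beta=t+2$, the last ratio is less than $1.03\,\bar\Phi(t)$. The result is then a Bonferroni bound with effective numbers in place of $m$ and $n$, multiplied by $(1-\rho^2)^{-1/2}$. For instance, this factor is $\sqrt2$ when $\rho^2=1/2$.

Algorithm 1 is the sample version, with a tolerance $\eta$.

> **Algorithm 1: Separate calibration of the two views**
>
> **Input:** $(r_{uv})$, $\hat R_U$, $\hat R_V$, $\nu$, $\rho$, $\alpha\in(0,1)$ and $\eta\in(0,1]$.
>
> 1. Set $\kappa=(1+\eta)\{1-\rho^2/(1+\eta)\}^{-1/2}$.
> 2. Define
> $$\hat B(t,\beta)=\kappa\,M\big(\hat R_U,(1+\eta)\beta\big)\,M\big(\hat R_V,(1+\eta)\beta\big)\,\frac{\bar\Phi(t)}{\bar\Phi(t-\beta)}.$$
> 3. Set $\hat t=\inf\{t>0:\hat B(t,\beta)\le\alpha\text{ for some }0<\beta\le2t\}$.
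>
> **Output:** all pairs with $Z_{uv}>\hat t$.

The calibration uses no cross-view data. By (1), each effective number can be simulated within its own view. Replacing these numbers by upper bounds, or restricting $\beta$ to a grid, can only increase the threshold.

### 4.2 Statistical inference

**Theorem 3** (Strong control in finite samples). *For every $\eta\in(0,1]$ there is a constant $\gamma>0$, depending only on $\eta$, with the following property. In the Gaussian model of Section 3.1, suppose that the largest canonical correlation is at most $\rho\le1$ and that*

$$\log(2mn/\alpha)\le\gamma\nu.$$

*Then the threshold of Algorithm 1 satisfies*

$$\mathbb P\big(Z_{uv}>\hat t\ \text{ for some }(u,v)\text{ with }c_{uv}\le0\big)\le\alpha.$$

No sparsity, smoothness or eigenvalue condition is imposed, and the statistics and the threshold come from the same sample. The guarantee is simultaneous over $U\times V$. It therefore covers any data-dependent search within these families, including repeated extraction of overlapping bi-cliques.

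## 5 Results

We next examine how conservative the bounds are. Let $\hat w_U$ and $\hat w_V$ be the expected maximal coordinates of $N(0,\hat R_U)$ and $N(0,\hat R_V)$.

**Proposition 1.** *The threshold of Algorithm 1 satisfies*

$$\hat t\le\min\Big\{\sqrt{2\log(\kappa mn/\alpha)},\ \ (1+\eta)(\hat w_U+\hat w_V)+\sqrt{2\log(\kappa/\alpha)}\Big\}.$$

The first term has the Bonferroni order. The second does not depend on the number of candidates. For scores spanning dimensions $k_U$ and $k_V$, it is at most $(1+\eta)(\sqrt{k_U}+\sqrt{k_V})+\sqrt{2\log(\kappa/\alpha)}$. Up to the factor $1+\eta$, the leading term is the asymptotic norm of a $k_U\times k_V$ Gaussian matrix.

Under local dependence, the product formula is also accurate on the probability scale.

**Proposition 2.** *Consider the limit (2) under the complete null. Suppose that each view splits into mutually uncorrelated blocks. Suppose also that each block has rank at most $k$ and correlations at least $1-\delta$, where $0\le\delta\le1$. Put $\beta=t+\sqrt t$ and*

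$$B(t)=M(R_U,\beta)M(R_V,\beta)\,\bar\Phi(t)/\bar\Phi(t-\beta).$$

*Then, for fixed $k$ and uniformly over such configurations as $t\to\infty$,*

$$1-\exp\big\{-(1-o(1))(1-\delta/2)^kB(t)\big\}\le\mathbb P\Big(\max_i\xi_i>t\Big)\le B(t).$$

Finally, a large-sample version holds for discrete genotypes when the null associations are structural.

**Proposition 3.** *Suppose that subjects are independent and identically distributed with finite fourth moments, and that the only covariate is an intercept. Let $\boldsymbol x$ consist of independent LD blocks with arbitrary distributions, and let $\boldsymbol y$ be a linear function of $\boldsymbol x$ plus independent noise. Fix $U$ and $V$. Let $N_0$ contain the pairs for which no LD block contributes to both scores. Then, for every $\beta>0$ and every $t$,*

$$\limsup_{L\to\infty}\mathbb P\Big(\max_{N_0}Z_{uv}>t\Big)\le M(R_U,\beta)M(R_V,\beta)\,\frac{\bar\Phi(t)}{\bar\Phi(t-\beta)}.$$

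## 6 Discussion

For Gaussian data, strong error control in a multivariate to multivariate scan does not require estimating the cross-view covariance. Its effect on the null statistics can be absorbed by a dimension-free factor and a small enlargement of the parameter $\beta$. The calibration then splits into one genetic calculation and one imaging calculation.

Several limits remain. The constant $\gamma$ has not been made explicit, so we do not certify a numerical level for the data of Section 2, and we report no simulations. The finite-sample theorem is Gaussian, and discrete genotypes are covered only by Proposition 3. Our statistics are correlations of linear scores, which differ from the edge-count statistic of Wu et al. (2021). A rejection establishes association of the two scores, not of every edge in the bi-clique. We also do not know whether the factor involving $\rho$ is necessary in Theorems 2 and 3, although a factor is necessary in Theorem 1.

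## Appendix: Proofs

Throughout, $K$ and the constants in $O(\cdot)$ are absolute, and $K$ may change from line to line. Matrices carry the Frobenius norm and inner product.

### A. Lemma 1 and Theorem 1

For a finite set $I$, a vector $H\in\mathbb R^I$ and $\lambda\ge1$, put

$$F(H)=\lambda^{-1}\log\sum_ie^{\lambda H_i},\qquad p_i=\partial_iF.$$

The $p_i$ form a probability vector. We have $e^{\max H}\le e^F\le|I|^{1/\lambda}e^{\max H}$ and $e^F\le\sum_ie^{H_i}$. Moreover,

$$\partial_ie^F=e^Fp_i,\qquad\partial_{ij}e^F=e^F\{\lambda p_i1_{i=j}-(\lambda-1)p_ip_j\}.\tag{4}$$

Take independent standard Gaussian vectors $g,g'$ and set

$$H_i(s)=\sqrt{1-s}\,\langle g,z_i\rangle+\sqrt s\,\langle g',w_i\rangle-\tfrac12\{(1-s)|z_i|^2+s|w_i|^2\}.$$

Let $\Psi(s)=\mathbb Ee^{F(H(s))}$. Gaussian integration by parts and (4) give

$$\Psi'(s)=\frac{\lambda-1}4\,\mathbb E\Big[e^F\sum_{i,j}p_ip_j\big(|w_i-w_j|^2-|z_i-z_j|^2\big)\Big].\tag{5}$$

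Under the hypothesis of Lemma 1 this is nonpositive, and letting $\lambda\to\infty$ proves that lemma.

For Theorem 1, we use the divergence identity (Nualart, 2006, Section 1.3). For a smooth vector field $\mathcal X$ which, with its derivatives, grows at most exponentially,

$$0\le\mathbb E\big(\langle g,\mathcal X\rangle-\operatorname{div}\mathcal X\big)^2=\mathbb E|\mathcal X|^2+\mathbb E\operatorname{tr}\{(\nabla\mathcal X)^2\}.\tag{6}$$

Define

$$\bar z=\sum_ip_iz_i,\qquad Q=\sum_ip_iz_iz_i^T-\bar z\bar z^T,\qquad \tilde Q=\lambda Q+\tfrac12\bar z\bar z^T.$$

Apply (6) in the variable $g$ to $\mathcal X=e^{F/2}J\bar z$. Its Jacobian is $\sqrt{1-s}\,e^{F/2}J\tilde Q$. Since $J^T=-J$ and $|J\bar z|\le1$, we obtain

$$(1-s)\,\mathbb E\big[e^F\operatorname{tr}(J\tilde QJ^T\tilde Q)\big]\le\Psi(s).\tag{7}$$

Put $q_1=\operatorname{tr}(JQJ^TQ)$ and $q_2=(J\bar z)^TQ(J\bar z)$. Both are nonnegative because $Q$ is positive semidefinite. Using $\bar z^TJ\bar z=0$, we find

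$$\operatorname{tr}(J\tilde QJ^T\tilde Q)=\lambda^2q_1+\lambda q_2\ \ge\ \frac\lambda2(q_1+2q_2)=\frac\lambda2\sum_{i,j}p_ip_j\langle Jz_i,z_j\rangle^2.$$

Together with (5) and (7), this yields

$$\Psi'(s)\le\frac{\Psi(s)}{2(1-s)}.$$

Integrate to $s=\tau$ and let $\lambda\to\infty$. The family $(\sqrt{1-\tau}\,z_i,\sqrt\tau\,w_i)$ then has Wills functional at most $(1-\tau)^{-1/2}\mathcal W(z)$. Lemma 1 transfers this bound to $f$. ∎

For the sharpness assertion, take $z_s=(\Lambda,s)$ with $0\le s\le\sqrt\Lambda$. Let $J$ be the rotation by a right angle divided by $\sqrt{\Lambda^2+\Lambda}$. Then $\langle Jz_s,z_{s'}\rangle^2=(s-s')^2\Lambda/(\Lambda+1)$, so both hypotheses hold with equality for suitable segments $w$ and $f$. A segment of length $\ell$ has Wills functional $1+\ell/\sqrt{2\pi}$, and fine finite grids approach this value. Hence $\mathcal W(f)/\mathcal W(z)\to\sqrt{1+\tau}$ as $\Lambda\to\infty$.

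### B. Separation of the views and Theorem 2

Choose unit vectors $x_u,y_v$ whose Gram matrix is the joint correlation matrix of the scores. For $i=(u,v)$, write $x_i=x_u$, $y_i=y_v$ and $c_i=c_{uv}$. When $|c_i|<1$, define

$$S_i=x_iy_i^T+y_ix_i^T,\qquad P_i=x_ix_i^T+y_iy_i^T,\qquad T_i=\frac{S_i-c_iP_i}{1-c_i^2},$$

and put $d_{ij}^2=\frac12|T_i-T_j|^2$.

**Lemma 2.** *Let $\rho>0$, and consider a nonempty set of pairs with $|c_i|\le\varepsilon_0\rho$, where $0\le\varepsilon_0\le1/2$. There is an absolute constant $K_0$ such that the following holds with $\delta=K_0\varepsilon_0$. If $\theta\ge1+\delta$, $\theta>\rho^2$ and $\beta_2^2\ge\theta(1+\delta)\beta_1^2$ for some $\beta_1,\beta_2>0$, then*

$$\mathcal W(\beta_1T/\sqrt2)\le(1-\rho^2/\theta)^{-1/2}M(R_U,\beta_2)M(R_V,\beta_2).$$

*Proof.* Fix $i,j$ and omit the subscripts on $a,b,D,d$. We have $D^2=|x_i-x_j|^2+|y_i-y_j|^2$, so $c_i-c_j$, $S_i-S_j$ and $P_i-P_j$ are all $O(D)$. Therefore

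$$T_i-T_j=S_i-S_j-(c_i-c_j)P_i+O(\varepsilon_0D).\tag{8}$$

Also,

$$c_{ij}+c_{ji}=c_i+c_j-\langle x_i-x_j,y_i-y_j\rangle.\tag{9}$$

Direct calculation gives $|P_i|^2=2+2c_i^2$ and

$$\tfrac12|S_i-S_j|^2=2-2ab+c_i^2+c_j^2-2c_{ij}c_{ji},$$

$$\langle S_i-S_j,P_i\rangle=4c_i-2ac_{ij}-2bc_{ji}=2(c_i-c_j)+O(D^2).$$

Squaring (8) now yields

$$d^2=2-2ab+2(c_ic_j-c_{ij}c_{ji})+O(\varepsilon_0D^2).\tag{10}$$

We have $2-2ab\le D^2$. By (9),

$$\begin{aligned}4(c_ic_j-c_{ij}c_{ji})&\le(c_i+c_j)^2-(c_{ij}+c_{ji})^2+(c_{ij}-c_{ji})^2\\&\le2\varepsilon_0D^2+(c_{ij}-c_{ji})^2.\end{aligned}\tag{11}$$

These calculations used only $|c_i|,|c_j|\le\varepsilon_0$.

By the definition of $\rho$, the joint correlation matrix stays positive semidefinite when its cross-view entries are divided by $\rho$. Represent the resulting matrix by unit vectors $x_u^*,y_v^*$, and mark the corresponding quantities with a star. Applying (10) to both configurations and (11) to the starred one gives, for a suitable $K_0$,

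$$d^2\le(1-\rho^2+\delta)D^2+\rho^2(d^*)^2,\qquad (d^*)^2\le(1+\delta)D^2+\tfrac12(c_{ij}^*-c_{ji}^*)^2.\tag{12}$$

Apply Theorem 1 with $\tau=\rho^2/\theta$ and

$$z_i=\beta_2(x_i^*,y_i^*),\quad J(x,y)=\frac{(-y,x)}{\sqrt2\,\beta_2},\quad w_i=\frac{\beta_2T_i^*}{\sqrt{2(1+\delta)}},\quad f_i=\frac{\beta_1T_i}{\sqrt2}.$$

Here $|Jz_i|=1$ and $\langle Jz_i,z_j\rangle^2=\beta_2^2(c_{ij}^*-c_{ji}^*)^2/2$. The second inequality in (12) thus gives the hypothesis on $w$. The first gives the hypothesis on $f$, because

$$(1-\tau)\beta_2^2\ge(1-\rho^2+\delta)\beta_1^2,\qquad\frac{\tau\beta_2^2}{1+\delta}\ge\rho^2\beta_1^2.$$

Finally, enlarging the index set of $z$ to $U\times V$ shows that $\mathcal W(z)\le M(R_U,\beta_2)M(R_V,\beta_2)$. ∎

*Proof of Theorem 2.* For uncorrelated pairs, the matrices $T_i/\sqrt2$ have Gram matrix (2). Lemma 2 with $\varepsilon_0=0$ therefore bounds $\mathbb E\exp(\beta\max_i\xi_i-\beta^2/2)$. The case $\rho=0$ follows by letting $\rho\downarrow0$.

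To pass to the tail, remove duplicate coordinates and write $k_{ij}=\mathbb E\xi_i\xi_j$. The maximum has density $A(z)\varphi(z)$, where

$$A(z)=\sum_i\mathbb P\{\xi_j-k_{ij}\xi_i\le z(1-k_{ij})\text{ for all }j\ne i\}\tag{13}$$

is nondecreasing. This representation is standard; see Chernozhukov et al. (2015).

Put $q=\bar\Phi(t)/\bar\Phi(t-\beta)$. The increasing function $qe^{\beta z-\beta^2/2}-1$ integrates to zero against $\varphi$ on $(t,\infty)$. Its integral there against $A\varphi$ is therefore nonnegative, which gives

$$\mathbb P\Big(\max_i\xi_i>t\Big)\le q\,\mathbb E\exp\Big(\beta\max_i\xi_i-\beta^2/2\Big).\tag{14}$$

This proves the theorem. ∎

### C. Theorem 3

Fix a sufficiently small $\varepsilon>0$ depending only on $\eta$. Below, $o(1)$ denotes a quantity that tends to zero as $\gamma\to0$, uniformly over the models in the theorem. The hypothesis forces $\nu\ge(\log2)/\gamma$.

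Put $t_0=\sqrt{2\log(\kappa mn/\alpha)}$. Since $\kappa$ is bounded in terms of $\eta$, we have $t_0=o(\sqrt\nu)$. Until Step 6, fix $0<t\le t_0$ and $0<\beta\le2t_0$.

**Step 1: A high-probability event.** After covariates are projected out, the standardized data vectors can be written as $Gx_u$ and $Gy_v$. Here $G$ has $\nu$ rows and independent standard normal entries. Sample correlations are the cosines between these vectors.

Put $\hat G=G/\sqrt\nu$. Let $\Xi$ be the maximum of $\big||\hat Gw|-1\big|$ over unit vectors $w$ in any of the spaces $\operatorname{span}(x_u,x_{u'},y_v,y_{v'})$. The singular values of a $\nu\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt\nu$, except with probability $2e^{-s^2/2}$ (Davidson and Szarek, 2001). Hence, for small $\gamma$,

$$\pi_0:=\mathbb P(\Xi>\varepsilon)\le2(mn)^2e^{-\nu\varepsilon^2/8},\qquad\sqrt\nu\,mn\,e^{\beta\sqrt\nu}\,\pi_0=o(1)\,\alpha.\tag{15}$$

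Define the cutoff $\chi=\min\{1,(2-\Xi/\varepsilon)_+\}$. Since $\Xi$ is $\nu^{-1/2}$-Lipschitz in $G$, we have $|\nabla\chi|\le1\{\Xi>\varepsilon\}$ almost everywhere.

**Step 2: Reduction to orthogonal pairs.** On $\{\Xi\le\varepsilon\}$, we have $|\langle\hat Gx_i,\hat Gy_i\rangle-c_i|\le3\varepsilon$. Pairs with $c_i<-3\varepsilon$ therefore have negative statistics and are not reported. It remains to treat

$$N=\{i:-3\varepsilon\le c_i\le0\}.$$

If $N$ is empty, (15) finishes the proof. Otherwise, for $i\in N$ put

$$e_i^\pm=\frac{x_i\pm y_i}{|x_i\pm y_i|},\qquad\tilde x_i=\frac{e_i^++e_i^-}{\sqrt2},\qquad\tilde y_i=\frac{e_i^+-e_i^-}{\sqrt2}.$$

The vectors $\tilde x_i,\tilde y_i$ are orthonormal, and

$$T_i=e_i^+(e_i^+)^T-e_i^-(e_i^-)^T=\tilde x_i\tilde y_i^T+\tilde y_i\tilde x_i^T.$$

Let $r_i$ be the cosine between $G\tilde x_i$ and $G\tilde y_i$. Set $\zeta_i=\sqrt{\nu-1}\,\psi(r_i)$ and $\zeta_*=\max_{i\in N}\zeta_i$.

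Because $c_i\le0$, both $\tilde x_i$ and $\tilde y_i$ are nonnegative combinations of $x_i$ and $y_i$. The angle between their images under $G$ is thus at most the angle between $Gx_i$ and $Gy_i$. Consequently,

$$Z_i\le\zeta_i\qquad(i\in N).\tag{16}$$

On the support of $\chi$, we also have $r_i=O(\varepsilon)$ and $|\zeta_i|\le\sqrt\nu$.

**Step 3: Integration by parts for the sample correlations.** Let $\ell(r)=\psi(r)/r$. This function is smooth and even on $(-1,1)$, increases with $|r|$, and satisfies

$$\ell(0)=1,\qquad\ell(r)\psi'(r)(1-r^2)=1.$$

With $X=G\tilde x_i$ and $Y=G\tilde y_i$, define the matrix-valued field

$$\mathcal X_i=\frac{\ell(r_i)}{2\sqrt{\nu-1}}\Big\{|X|^2(\nabla_Xr_i)\,\tilde x_i^T+|Y|^2(\nabla_Yr_i)\,\tilde y_i^T\Big\}.$$

We have $\nabla_Xr_i=Y/(|X||Y|)-r_iX/|X|^2$. It follows that

$$\langle X,\nabla_Xr_i\rangle=0,\qquad|X|^2|\nabla_Xr_i|^2=1-r_i^2,\qquad|X|^2\operatorname{div}_X\nabla_Xr_i=-(\nu-1)r_i,$$

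and likewise for $Y$. Therefore

$$\langle\mathcal X_i,\nabla\zeta_i\rangle=1,\qquad\langle G,\mathcal X_i\rangle-\operatorname{div}\mathcal X_i=\zeta_i-\mu_i,\qquad\mu_i=\frac{(1-r_i^2)\ell'(r_i)}{\sqrt{\nu-1}}.$$

The term $\mu_i$ has the sign of $\zeta_i$. On the support of $\chi$, we have $|\mu_i|\le K/\sqrt\nu$ and $|\mathcal X_i|\le K$.

Put $\Gamma_{ij}=\langle\mathcal X_i,\nabla\zeta_j\rangle$. For any $C^1$ function $\Theta$ of $\zeta$, the field $\chi\Theta\mathcal X_i$ is bounded and Lipschitz. Gaussian integration by parts gives

$$\mathbb E[\chi(\zeta_i-\mu_i)\Theta]=\mathbb E\Big[\chi\sum_j\Gamma_{ij}\partial_j\Theta\Big]+\mathbb E[\Theta\langle\mathcal X_i,\nabla\chi\rangle].\tag{17}$$

We claim that, on the support of $\chi$,

$$\Delta_{ij}:=2-\Gamma_{ij}-\Gamma_{ji}=\langle\mathcal X_i-\mathcal X_j,\nabla\zeta_i-\nabla\zeta_j\rangle=(1+O(\varepsilon))\,d_{ij}^2.\tag{18}$$

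The error here is relative, which matters because distinct candidates may be arbitrarily close.

To prove (18), let $E_i=[\tilde x_i,\tilde y_i]$ and $\Sigma_i=E_i^T\hat G^T\hat GE_i$. Then

$$\nabla\zeta_i=\sqrt{\tfrac{\nu-1}\nu}\,\hat GE_iA_1(\Sigma_i)E_i^T,\qquad2\mathcal X_i=\sqrt{\tfrac\nu{\nu-1}}\,\hat GE_iA_2(\Sigma_i)E_i^T.$$

For a $2\times2$ covariance matrix with standard deviations $\sigma_1,\sigma_2$ and correlation $r$, these functions are

$$A_1=\psi'(r)\begin{pmatrix}-r/\sigma_1^2&1/(\sigma_1\sigma_2)\\1/(\sigma_1\sigma_2)&-r/\sigma_2^2\end{pmatrix},\qquad A_2=\ell(r)\begin{pmatrix}-r&\sigma_2/\sigma_1\\\sigma_1/\sigma_2&-r\end{pmatrix}.$$

They do not depend on $\nu$, are smooth near the identity, and satisfy $E_iA_k(I)E_i^T=T_i$ for $k=1,2$.

Changing the signs of $e_j^\pm$ leaves $T_j$, $\zeta_j$ and $\mathcal X_j$ unchanged. The eigenvalues $\pm1$ of $T_j$ are simple, and all its other eigenvalues vanish. Hence the component of $e_i^\pm$ orthogonal to $e_j^\pm$ has norm at most

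$$|(T_j\mp I)e_i^\pm|=|(T_j-T_i)e_i^\pm|\le|T_i-T_j|.$$

For the given pair $i,j$, we may thus choose the signs so that $|E_i-E_j|\le Kd_{ij}$.

On the span of the columns of $E_i$ and $E_j$, the bilinear form $\hat G^T\hat G-I$ has norm $O(\varepsilon)$. Since $E_i^TE_i=E_j^TE_j=I$, it follows that $\Sigma_i-I=O(\varepsilon)$ and $\Sigma_i-\Sigma_j=O(\varepsilon d_{ij})$. Consequently, for $k=1,2$,

$$E_iA_k(\Sigma_i)E_i^T-E_jA_k(\Sigma_j)E_j^T=T_i-T_j+O(\varepsilon d_{ij}).$$

The columns of these differences lie in the same span. Multiplying by $\hat G$ and taking the inner product proves (18).

**Step 4: An exponential moment.** By (18), we can choose $\beta_1^2=(1+K\varepsilon)\beta^2$ so that $0\le\beta^2\Delta_{ij}\le\beta_1^2d_{ij}^2$ on the support of $\chi$. Let $\xi_i=\langle g,T_i/\sqrt2\rangle$, with $g$ standard Gaussian and independent of $G$. Define

$$H_i(s)=\sqrt s\,\beta\zeta_i+\sqrt{1-s}\,\beta_1\xi_i-\tfrac12\{s\beta^2+(1-s)\beta_1^2\},\qquad\Psi(s)=\mathbb E[\chi e^{F(H(s))}].$$

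Use (4), identity (17) for $\zeta$, and ordinary Gaussian integration by parts for $\xi$. This gives

$$\begin{aligned}\Psi'(s)={}&\frac{\lambda-1}4\,\mathbb E\Big[\chi e^F\sum_{i,j}p_ip_j(\beta^2\Delta_{ij}-\beta_1^2d_{ij}^2)\Big]\\&+\frac\beta{2\sqrt s}\,\mathbb E\Big[e^F\sum_ip_i\big(\chi\mu_i+\langle\mathcal X_i,\nabla\chi\rangle\big)\Big].\end{aligned}$$

The first term is nonpositive. On the support of $\chi$, we have $\mathbb E(e^F\mid G)\le mn\,e^{\beta\sqrt\nu}$. Hence

$$\Psi'(s)\le\frac{K\beta}{\sqrt{s\nu}}\Big\{\Psi(s)+\sqrt\nu\,mn\,e^{\beta\sqrt\nu}\pi_0\Big\}.$$

Integrate this inequality and let $\lambda\to\infty$. Using (15), $\beta=o(\sqrt\nu)$ and $\mathcal W\ge1$, we obtain

$$\mathbb E[\chi e^{\beta\zeta_*-\beta^2/2}]\le(1+o(1))\,\mathcal W(\beta_1T/\sqrt2).\tag{19}$$

**Step 5: A tail bound.** Let $h\ge0$ be a $C^1$ function that vanishes on $(-\infty,0]$. Put $h_0=h+\varepsilon'$ with $\varepsilon'>0$. Evaluate $F$ and $p_i$ at $\zeta$, apply (17) with $\Theta=h_0(F)p_i$, and sum over $i$. The sum multiplying $\chi$ on the right is

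$$h'(F)+\tfrac12\{\lambda h_0(F)-h'(F)\}\sum_{i,j}p_ip_j\Delta_{ij}.$$

On the support of $\chi$, the value $F$ is bounded and $\Delta_{ij}\ge0$. The displayed expression is therefore at least $h'(F)$ for large $\lambda$. Let $\lambda\to\infty$ and then $\varepsilon'\to0$. Since $\mu_i\ge0$ whenever $\zeta_i\ge0$, we get

$$\mathbb E\big[\chi\{\zeta_*h(\zeta_*)-h'(\zeta_*)\}\big]\ge-K\pi_0\sup_{[0,\sqrt\nu]}h.\tag{20}$$

Averaging $h$ over $[z-\varepsilon',z]$ and letting $\varepsilon'\to0$ extends (20) to continuous piecewise $C^1$ functions, with $h'$ the left derivative.

With $q=\bar\Phi(t)/\bar\Phi(t-\beta)\le1$, take

$$h(z)=1\{z>t\}\,\frac{q\bar\Phi(z-\beta)-\bar\Phi(z)}{\varphi(z)}.$$

This function is continuous. It is nonnegative by log-concavity of $\bar\Phi$, and

$$zh(z)-h'(z)=1\{z>t\}\big(qe^{\beta z-\beta^2/2}-1\big).$$

Also $h(z)\le\sqrt{2\pi}\,e^{\beta z}$. For $0\le z\le\beta$ this follows from $\bar\Phi\le1$, and for $z>\beta$ it follows from $\bar\Phi(z-\beta)\le e^{-(z-\beta)^2/2}$. Equations (15) and (20) now give

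$$\mathbb E[\chi1\{\zeta_*>t\}]\le q\,\mathbb E[\chi e^{\beta\zeta_*-\beta^2/2}]+o(1)\,\alpha.\tag{21}$$

**Step 6: The estimated threshold.** Put $\beta_2=(1+\eta)^{3/4}\beta$ and define the deterministic quantity

$$B^*(t,\beta)=\kappa\,M(R_U,\beta_2)M(R_V,\beta_2)\,\frac{\bar\Phi(t)}{\bar\Phi(t-\beta)}.$$

Apply Lemma 2 with $\max(\rho,\sqrt\varepsilon)$ in place of $\rho$, with $\varepsilon_0=3\sqrt\varepsilon$ and with $\theta=1+\eta$. Its conditions hold for small $\varepsilon$. Its leading factor is at most $(1-\varepsilon)^{-1/2}\kappa/(1+\eta)$. Combining it with (19) and (21) yields

$$\mathbb E[\chi1\{\zeta_*>t\}]\le\frac{1+o(1)}{(1+\eta)\sqrt{1-\varepsilon}}\,B^*(t,\beta)+o(1)\,\alpha.\tag{22}$$

Define $t^*$ as in Algorithm 1, with $B^*$ in place of $\hat B$. Since $B^*(t_0,t_0)\le\kappa mn\,e^{-t_0^2/2}=\alpha$, the point $t_0$ is feasible. We may therefore apply (22) along feasible points $t\le t_0$ that decrease to $t^*$.

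It remains to compare $\hat t$ with $t^*$ on $\{\Xi\le\varepsilon\}$. A linear map of a plane with singular values $s_1\ge s_2>0$ has angular derivative at least $s_2/s_1$. The angle between $Gx_u$ and $Gx_{u'}$ is thus at least $(1-\varepsilon)/(1+\varepsilon)$ times the angle between $x_u$ and $x_{u'}$. By concavity of the sine, the same bound holds for distances between the normalized vectors. It also holds in the imaging view.

For small $\varepsilon$, Lemma 1 now gives $\hat B\ge B^*$, and so $\hat t\ge t^*$. By Step 2, the probability of reporting a true hypothesis is at most

$$\pi_0+\mathbb E[\chi1\{\zeta_*>t^*\}]\le\Big\{\frac1{(1+\eta)\sqrt{1-\varepsilon}}+o(1)\Big\}\alpha.$$

This is at most $\alpha$ when first $\varepsilon$ and then $\gamma$ are chosen small enough. ∎

### D. Propositions 1–3

*Proof of Proposition 1.* The first bound follows from $\hat B(t_0,t_0)\le\alpha$, as in Step 6.

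For the second, the maximal coordinate is a 1-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $M(\hat R_U,\beta)\le e^{\beta\hat w_U}$, and likewise for $V$. Moreover,

$$\bar\Phi(t-\beta)=\int_t^\infty e^{\beta z-\beta^2/2}\varphi(z)\,dz\ge e^{\beta t-\beta^2/2}\,\bar\Phi(t).$$

Taking $\beta=\sqrt{2\log(\kappa/\alpha)}$ and $t=(1+\eta)(\hat w_U+\hat w_V)+\beta$ gives $\hat B(t,\beta)\le\alpha$. ∎

*Proof of Proposition 2.* The upper bound is Theorem 2 with $\rho=0$ and $\theta=1$.

For the lower bound, fix one block in each view, with correlation matrices $R$ and $R'$. Let $A$ be the function (13) for this pair of blocks. Within it, (3) is at least $(1-\delta/2)D_{ij}^2$.

For any measurable set in $\mathbb R^k$, the Gaussian measure of its dilation by $\beta$, divided by $\beta^k$, is nonincreasing in $\beta$. By (1), the same holds for $M(R,\beta)/\beta^k$. Lemma 1 therefore gives

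$$\int A(z)\varphi(z-\beta)\,dz\ge(1-\delta/2)^kM(R,\beta)M(R',\beta).$$

The statistics in this pair of blocks span at most $k^2$ dimensions. The same dilation argument applied to (13), together with monotonicity, gives $A(z)\le A(t)\max(1,z/t)^{k^2}$. Since $\beta=t+\sqrt t$, the integral is at most $(1+o(1))A(t)$.

The exceedance probability for this pair of blocks is thus at least

$$A(t)\bar\Phi(t)\ge(1-o(1))(1-\delta/2)^kM(R,\beta)M(R',\beta)\,\bar\Phi(t).$$

Effective numbers are subadditive over blocks, and $\bar\Phi(t-\beta)\to1$. These probabilities therefore sum to at least $(1-o(1))(1-\delta/2)^kB(t)$. Different pairs of blocks are independent, which proves the lower bound. ∎

*Proof of Proposition 3.* The two scores of a pair in $N_0$ are independent. Its statistic is asymptotically the normalized sum of products of the standardized scores. For two such pairs, the joint fourth cumulant of the four scores is a sum over the LD blocks and the noise. Every term vanishes, because no source contributes to both scores of a pair in $N_0$. The central limit theorem therefore gives the limit (2).

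Decompose the vectors $x_i,y_i$ orthogonally according to these sources. Let $\mathcal A$ be the set of sources that contribute to both $x_i$ and $y_j$. Let $\mathcal B$ be the set that contribute to both $x_j$ and $y_i$. On $\mathcal A$ the vectors $x_j,y_i$ vanish, and on $\mathcal B$ the vectors $x_i,y_j$ vanish. In particular, the two sets are disjoint, and

$$|x_i-x_j|^2\ge2|x_i|_{\mathcal A}|x_j|_{\mathcal B},\qquad|y_i-y_j|^2\ge2|y_j|_{\mathcal A}|y_i|_{\mathcal B}.$$

By the Cauchy–Schwarz inequality,

$$|c_{ij}c_{ji}|\le\tfrac14|x_i-x_j|^2|y_i-y_j|^2=(1-a_{ij})(1-b_{ij}).$$

Thus (3) is at most $D_{ij}^2$, and Lemma 1 and (14) finish the proof. ∎
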